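# Data Reuse in Stochastic Convex Optimization: From Necessary Underfitting to the Test–Training Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which pairs of test error and training error a first-order learner can reach in nonsmooth stochastic convex optimization when its reuse of the $n$ training examples is limited. Our first result concerns learners with the optimal test error $O(n^{-1/2})$. If such a learner repeats an example at most $r\le n/2$ times in total, the best training error it can guarantee is $\Theta((r+1)^{-1/2})$. Thus the benign underfitting of one-pass SGD (Koren et al., 2022) is shared by every optimal learner that takes one gradient per example. Second, for $k$ gradients per example and $r$ extra gradients, we find the whole trade-off, up to a factor $n^{o(1)}$ for fixed $k$. At optimal test error and $r=0$, the training errors for $k=1,2,3,\dots$ are $1,\ n^{-1/3},\ n^{-3/7},\dots$. A single algorithm, `Replay-SGD`, attains all the upper bounds. The lower bounds hold for all randomized first-order learners in sufficiently high dimension.

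## 1 Introduction

Many learning systems touch each training example only a few times. Large models are often trained for about one epoch, and a client in federated learning takes part in few rounds. Stochastic convex optimization is the basic model in which to ask what such a restriction costs.

A learner receives $n$ independent random convex losses $f_1,\dots,f_n$ and outputs a point $\hat x$. Its *test error* is the suboptimality of $\hat x$ for the population risk $F=\mathbb E f_1$. Its *training error* is the suboptimality for the empirical risk $F_S=\frac1n\sum_i f_i$. For Lipschitz losses, one pass of stochastic gradient descent (SGD) has test error $O(n^{-1/2})$, which is minimax optimal (Nemirovski and Yudin, 1983).

Koren et al. (2022) showed that the same run of SGD can have training error $\Omega(1)$, and called this *benign underfitting*. It implies that SGD generalizes without being stable and without a small generalization gap. Further passes do not simply repair this, since constant-step SGD can overfit from the second pass on (Vansover-Hager et al., 2025). Sampling with replacement makes both errors $O(n^{-1/2})$ (Koren et al., 2022), but it repeats examples $\Theta(n)$ times.

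These results describe particular algorithms. They leave open whether underfitting is a defect of SGD or a necessary price of not reusing data. We study three questions:

- **One gradient per example.** Can any such learner have optimal test error and small training error?
- **Few repeats.** How many repeated evaluations buy a given training error?
- **$k$ gradients per example.** Which pairs of errors are attainable when evaluations may be ordered freely?

We answer them in one model. A *$(k,r)$-learner* may evaluate each example $k$ times, and has $r$ extra evaluations to spend on any examples. We first propose `Replay-SGD`, which attains test error $O(\varepsilon)$ together with training error $O(\tau)$, where

$$
\tau=\frac1{n\varepsilon}\left(\frac{1}{\varepsilon^2(r+1)}\right)^{1/(2^{k+1}-2)} .
$$

This holds from $\varepsilon=n^{-1/2}$ up to the point where $\tau=\varepsilon$. We then show that no $(k,r)$-learner improves on this curve by more than a subpolynomial factor. For $k=1$ and optimal test error, the bounds match up to constants. To our knowledge, these are the first lower bounds on the test–training trade-off that apply to every first-order learner with limited reuse.

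Table 1 compares the results with earlier ones. Appendix A discusses further related work and the origin of the techniques.

**Table 1:** Previous and new guarantees. Entries marked † are optimal up to $n^{o(1)}$, for fixed $k$, among all learners with the stated budget and test error.

| Algorithm | Gradients per example | Test error | Training error |
|---|---|---|---|
| One-pass SGD (Koren et al., 2022) | $1$ | $O(n^{-1/2})$ | $\Theta(1)$, for SGD |
| Reshuffled SGD (Koren et al., 2022; Vansover-Hager et al., 2025) | $k\ge2$ | $\Omega((nk)^{-1/4})$ | $O(n^{-1/4}k^{-1/2})$ |
| With-replacement SGD (Koren et al., 2022) | not capped | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| `Replay-SGD` **(this work)** | $1$, plus $r$ in total | $O(n^{-1/2})$ | $\Theta((r+1)^{-1/2})$, optimal among all learners |
| `Replay-SGD` **(this work)** | $2$ | $O(n^{-1/2})$ | $O(n^{-1/3})$ † |
| `Replay-SGD` **(this work)** | $k$ | $O(n^{-1/2})$ | $O(n^{-1/2+1/(2^{k+1}-2)})$ † |

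## 2 Preliminaries

**Problems and Errors.** Let $B^d$ be the Euclidean unit ball. A *problem* is a distribution over convex $1$-Lipschitz functions on $\mathbb R^d$. Each function comes with a fixed measurable choice of subgradient $\nabla f(x)$ at every point. Let $x^*$ minimize $F$ over $B^d$. For an output $\hat x\in B^d$, define

$$
\mathcal E_{\rm test}=\mathbb E\big[F(\hat x)-F(x^*)\big],\qquad 
\mathcal E_{\rm train}=\mathbb E\big[F_S(\hat x)-\min_{B^d}F_S\big].
$$

**Learners.** An *evaluation* chooses $i\in[n]$ and $x\in B^d$, and observes $f_i(x)$ and $\nabla f_i(x)$. A learner chooses its evaluations and its output by arbitrary measurable randomized rules. Its memory and computation are unrestricted. If $N_i$ is the number of evaluations of example $i$, a $(k,r)$-learner always satisfies

$$
\sum_{i=1}^n (N_i-k)_+\le r .
$$

A learner is *$C$-optimal* if $\mathcal E_{\rm test}\le C/\sqrt n$ on every problem.

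**The Frontier.** For a target test error $\varepsilon$, put

$$
\rho=\big(\varepsilon^2(r+1)\big)^{-1/(2^{k+1}-2)},\qquad 
\tau=\frac{\rho}{n\varepsilon},\qquad 
\varepsilon^*=\frac1{\sqrt n}\Big(\frac n{r+1}\Big)^{1/(2^{k+2}-2)} .
$$

The value $\tau$ decreases in $\varepsilon$, and equals $\varepsilon$ at $\varepsilon^*$.

**Assumption 1.** The integers $n,k,r$ satisfy $n\ge2$, $k\ge1$ and $0\le r\le n/2$. Moreover, $n^{-1/2}\le\varepsilon\le\varepsilon^*$.

Under Assumption 1 we have $\varepsilon\le\tau\le1$ and $1\le n\varepsilon^2\le\rho\le\sqrt n$. Both of our bounds use the nonincreasing sequence $n_j=\varepsilon^{-2}\rho^{\,2-2^j}$, which satisfies

$$
n_1=\varepsilon^{-2},\qquad n_j=n\tau\sqrt{n_{j+1}},\qquad n_{k+1}=r+1. \tag{1}
$$

## 3 Learning with Limited Data Reuse

In this section, we present `Replay-SGD`. We begin with plain SGD on $n_1=\varepsilon^{-2}$ fresh examples. Its test error is $O(\varepsilon)$, and the unused examples behave like test data. The used examples may have constant loss, so they can contribute $n_1/n$ to the training error.

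To lower this contribution to $\tau$, we must fit the used examples to accuracy $n\tau/n_1$. This takes about $(n_1/(n\tau))^2=n_2$ stochastic gradients drawn from them. The examples used twice are then no longer represented by those used once, so they need $n_3$ gradients of their own, and so on. This is the recursion (1).

We therefore group the examples by their number of evaluations and sample each group at its own rate. Rare groups get large importance weights, whose noise would damage the test error. To prevent this, we multiply all replayed gradients by $w=\varepsilon/\tau$.

---
**Algorithm 1** `Replay-SGD`

**Input:** budget $(k,r)$, horizon $m$, step size $\eta$, replay weight $w$, probabilities $q_1,\dots,q_{h-1}$

1. Set $x_1\leftarrow0$.
2. **For** $t=1,\dots,m$:
   1. Let $G_j$ be the set of examples in $[t-1]$ evaluated exactly $j$ times so far.
   2. Set $g_t\leftarrow\nabla f_t(x_t)$. *(Fresh example)*
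   3. Draw $j\in[h-1]$ with probability $q_j$, and draw nothing with the remaining probability.
   4. Suppose $j$ is drawn, $G_j\neq\emptyset$, and either $j<k$ or fewer than $r$ extra evaluations have been spent. Then pick $i\in G_j$ uniformly and add $\frac{w|G_j|}{nq_j}\nabla f_i(x_t)$ to $g_t$. This evaluation is extra if $j\ge k$. *(Replay)*
   5. Let $x_{t+1}$ be the projection of $x_t-\eta g_t$ onto $B^d$.

**Output:** $\hat x=\frac1m\sum_{t=1}^m x_t$

---

**Theorem 1 (Proof in Appendix B).** *Under Assumption 1, let $\mu_j=4^{1-j}n_j$ and let $h$ be the least $j\ge 1$ with $\mu_j\le n\tau$. Set $m=\lfloor\varepsilon^{-2}\rfloor$, $\eta=\varepsilon/5$, $w=\varepsilon/\tau$ and $q_j=\varepsilon^2\mu_{j+1}$. Then Algorithm 1 is a $(k,r)$-learner, and on every problem in every dimension,*

$$
\mathcal E_{\rm test}\le28\,\varepsilon,\qquad \mathcal E_{\rm train}\le28\,\tau .
$$

## 4 Limits of Learning with Limited Data Reuse

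### 4.1 The Hard Problem

The coordinates of our hard problem form a tree. Each coordinate has a set of *owners*, which are the examples whose losses penalize it. The learner starts with a unit of mass at the root, which every example owns. Moving along gradients transfers mass from a coordinate to its children but never destroys it.

The first children revealed have the same owners as their parent. Later children are owned only by the examples that were evaluated in order to reach them. A learner can thus reduce its test error only by moving mass to coordinates owned by examples it has used. To move that mass again, it must evaluate those same examples again.

An arbitrary learner has three ways to resist this.

First, it can return to an earlier query and branch, which spreads the mass over many coordinates with nearly the same owners. We make each gradient record several segments of the history, so that diluting all of them would take too many branches (Lemma 4).

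Second, it can combine gradients with arbitrary signs, hoping to expose a piece of the loss that belongs to a history that never happened. We show that on everything the learner knows, each such piece agrees with one from a real history (Lemma 2).

Third, the oracle has no memory, so the query point alone must break this tie in favor of the real history. A small convex perturbation achieves this (Lemma 6).

### 4.2 An Impossibility Result

**Theorem 2 (Proof in Appendices C and D).** *Under Assumption 1, let $R=n\varepsilon^2$ if $k=1$ and $R=\rho$ if $k\ge2$, and put*

$$
Z=1536\,k^3\,2^{18\sqrt{\log_2(2kR)}} .
$$

*There is $d_0=d_0(n,k,r,\varepsilon)$ such that the following hold for every $d\ge d_0$ and every $(k,r)$-learner.*

*(a) On some problem, $\ \mathcal E_{\rm test}/\varepsilon+\mathcal E_{\rm train}/\tau\ge1/Z$.*

*(b) On some problem, $\ \mathcal E_{\rm train}\ge\varepsilon/Z$.*

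For fixed $k$ we have $Z=n^{o(1)}$. Part (a) then shows that every point on the curve of Theorem 1 is nearly optimal. Part (b), taken at $\varepsilon=\varepsilon^*$, shows that accepting a test error above $\varepsilon^*$ brings no further polynomial gain in training error.

When $k=1$ and $\varepsilon=O(n^{-1/2})$, the factor $Z$ is a constant. This answers our first two questions.

**Corollary 1 (Proof in Appendix E).** *For every $C$ there is $c>0$ with the following property. For $n\ge 2$, $0\le r\le n/2$ and sufficiently large $d$, every $C$-optimal $(1,r)$-learner has $\mathcal E_{\rm train}\ge c/\sqrt{r+1}$ on some problem. Conversely, `Replay-SGD` is a $28$-optimal $(1,r)$-learner with $\mathcal E_{\rm train}\le28/\sqrt{r+1}$.*

By Lemma 1 below, $\mathbb E[F_S(\hat x)-F(\hat x)]\ge\mathcal E_{\rm train}-\mathcal E_{\rm test}-8/\sqrt n$. Hence every optimal learner that takes one gradient per example has generalization gap $\Omega(1)$ in the worst case.

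**Corollary 2 (Proof in Appendix E).** *Fix $k\ge1$ and $C\ge28$. As $n\to\infty$, in sufficiently high dimension, the best worst-case training error is*

*(i) $n^{-1/2+1/(2^{k+1}-2)\pm o(1)}$ among $C$-optimal $(k,0)$-learners;*

*(ii) $n^{-1/2+1/(2^{k+2}-2)\pm o(1)}$ among all $(k,0)$-learners.*

The exponent in (i) for $k+1$ equals the exponent in (ii) for $k$. In this sense, insisting on optimal test error costs exactly one gradient per example.

## 5 Conclusion

In this paper, we characterized the trade-off between test error, training error and data reuse for first-order learners with convex Lipschitz losses. Sampling examples according to their past use gave `Replay-SGD`. A conservation argument showed that it is nearly optimal along the whole frontier, and that underfitting is necessary for optimal learning with one gradient per example.

Three gaps remain. The factor $Z$ is subpolynomial but not constant in general. The dimension $d_0$ is finite but very large, and we do not obtain a polynomial bound on it. Finally, the lower bound does not cover stronger oracles, such as proximal ones.

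## A Further Related Work

Uniform convergence fails in stochastic convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016). SGD is stable for smooth losses (Hardt et al., 2016) but can be unstable for nonsmooth ones (Bassily et al., 2020). For generalized linear losses, one pass without replacement fits the training set at rate $n^{-1/2}$ (Shamir, 2016). For general nonsmooth losses, shuffled SGD was analyzed by Koren et al. (2022) and Liu and Zhou (2025). The dimension needed for SGD to underfit was reduced by Schliserman et al. (2024) and Vansover-Hager et al. (2025).

Lower bounds for whole classes of methods are known under other restrictions. Woodworth and Srebro (2016) bound the total number of evaluations for finite sums. Amir et al. (2021) bound the test error of all full-batch methods.

Several of our ingredients have precedents. The idea of steering a learner toward directions that only past examples penalize is due to Koren et al. (2022). That paper and Livni (2024) encode the history in the iterates of gradient methods, and Lemma 6 plays this role for arbitrary queries. The random rotation in Appendix D is the standard device used by Woodworth and Srebro (2016). Lemma 4 uses a variant of the heavy–light decomposition of Sleator and Tarjan (1983). Doubly exponential schedules like (1) also occur in learning with few switches or batches (Cesa-Bianchi et al., 2013; Perchet et al., 2016).

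## B Proof of Theorem 1

We use one published result, stated here for Lipschitz constant $1$ and diameter $2$.

**Lemma 1 (Koren et al., 2022, Section 3).** *For every problem and every $s\ge 1$,*

$$
\mathbb E\max_{x\in B^d}\sum_{i=1}^s\big(f_i(x^*)-f_i(x)\big)\le8\sqrt s .
$$

*Proof of Theorem 1.* We have $\varepsilon^{-2}/2\le m\le n$ and $\sum_jq_j\le\sum_{j\ge1}4^{-j}<1$, so the algorithm is well defined. Step 2.4 enforces the budget.

Put $X_1=m$. For $2\le j\le h$, let $X_j$ be the number of steps at which $j-1$ is drawn. At most $X_j$ examples are ever evaluated $j$ or more times. Each $X_j$ is binomial with mean at most $\mu_j$. For $j<h$ we have $\mu_j>n\tau\ge1$, and hence $\mathbb EX_j^2\le2\mu_j^2$. By (1),

$$
\mathbb E\|g_t\|^2\le2+2\sum_{j<h}\frac{w^2\,\mathbb EX_j^2}{n^2q_j}
\le2+4\sum_{j<h}\frac{\mu_j^2}{n^2\tau^2\mu_{j+1}}
\le 2+4\sum_{j\ge1}4^{2-j}\le25 .
$$

Summing $\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\eta\langle g_t,x_t-x^*\rangle+\eta^2\|g_t\|^2$ gives

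$$
\frac1m\sum_{t=1}^m\mathbb E\langle g_t,x_t-x^*\rangle\le\frac1{2\eta m}+\frac{25\eta}2\le7.5\,\varepsilon. \tag{2}
$$

Let $U_t\subseteq[t-1]$ be the set of examples that can be replayed at step $t$. Given the sample and all earlier draws, the mean of $g_t$ is

$$
\nabla f_t(x_t)+\frac wn\sum_{i\in U_t}\nabla f_i(x_t).
$$

We claim that

$$
\mathbb E\,\big|[t-1]\setminus U_t\big|\le6n\tau. \tag{3}
$$

Examples in $G_h$ contribute at most $\mu_h\le n\tau$. Any other example is excluded only if $k<h$, the example has at least $k$ evaluations, and the extra budget is spent. Let $V$ count the steps at which some $j\ge k$ is drawn. The number of these other examples is at most $X_k\mathbf 1\{V\ge r\}$.

The variable $V$ is binomial with mean at most $\sum_{j\ge k}4^{-j}n_{j+1}\le(r+1)/3$. Chebyshev's inequality gives $\mathbb P(V\ge r)\le12/(r+1)$ for $r\ge1$, and this bound is trivial for $r=0$. Also, $\mu_k\le n\tau\sqrt{r+1}$ by (1). Cauchy–Schwarz now yields $\mathbb E[X_k\mathbf 1\{V\ge r\}]\le\sqrt{24}\,n\tau$, which proves (3).

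Define

$$
a=\frac1m\sum_t\mathbb E\big[F(x_t)-F(x^*)\big],\qquad 
b=\frac1m\sum_t\frac1n\,\mathbb E\sum_{i<t}\big(f_i(x_t)-f_i(x^*)\big).
$$

The point $x_t$ is independent of $f_t,\dots,f_n$, and $|f_i(x_t)-f_i(x^*)|\le2$. Convexity, (2) and (3) give

$$
a+wb\le7.5\,\varepsilon+12\,w\tau=19.5\,\varepsilon .
$$

By Lemma 1, $b\ge-8/\sqrt n\ge-8\varepsilon$. Since $w\le1$, we obtain $\mathcal E_{\rm test}\le a\le28\varepsilon$.

The same independence gives $\mathbb E[F_S(\hat x)-F_S(x^*)]\le a+b$. Since $a\ge0$, this is at most $(a+wb)/w\le19.5\,\tau$. One more use of Lemma 1 gives $\mathcal E_{\rm train}\le19.5\,\tau+8/\sqrt n\le28\tau$. ∎

## C Construction of the Hard Problem

The population is uniform on $N=2n^2$ losses, indexed by $[N]$. Put $Q=2kn$, which bounds the total number of evaluations.

### C.1 Parameters

Let $\nu=\sqrt{\log_2(2kR)}\ge1$ and $Y=4k\,2^{6\nu}$, so that $Z=24Y^3$. For $1\le\ell\le k$, set

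$$
J_\ell=\lceil2^{\ell/2}\nu\rceil,\qquad L_\ell=\big\lceil n_\ell\,Y^{3(3/2)^\ell}\big\rceil .
$$

For $\ell>k$, set $J_\ell=1$ and $L_\ell=r+1$. For every $\ell$, let

$$
\gamma_\ell=\big(2kJ_\ell4^{J_\ell}L_\ell\big)^{-1/2}.
$$

Since $J_\ell\le2\nu(3/2)^\ell$, we have $4kJ_\ell4^{J_\ell}\le4k\,8^{J_\ell}\le Y^{(3/2)^\ell}$. Hence $\gamma_\ell^{-2}\le n_\ell Y^{4(3/2)^\ell}$ for $\ell\le k+1$. Together with (1), this gives

$$
\gamma_1\ge\varepsilon/Y^3,\qquad L_\ell\,\gamma_{\ell+1}\ge n\tau\quad(1\le\ell\le k). \tag{4}
$$

For $\ell\le k$ we also have $n_\ell\ge r+1$ and $n/n_\ell=n\varepsilon^2\rho^{2^\ell-2}\le R^{2^\ell}$. Therefore

$$
L_\ell\ge4kr,\qquad Q\le L_\ell\,2^{J_\ell^2}\quad(1\le\ell\le k). \tag{5}
$$

### C.2 Coordinates

We define a countable rooted tree of *coordinates*. Each coordinate $e$ has a level $\ell(e)$, a set of owners $S_e\subseteq[N]$, and a weight $\lambda_e>0$. The root $o$ has level $1$, owners $[N]$ and weight $1$.

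Fix $e$, and write $L,J,\gamma$ for the parameters of its level. A *history* for $e$ is a nonempty word $H$ over the alphabet $S_e$. A *schedule* for $H$ is a tuple of integers $\mathbf t=(t_1,\dots,t_J)$ with $1\le t_1\le\dots\le t_J\le|H|$. For each *slot* $j\in[J]$, put

$$
s_j=\lceil t_j/L\rceil+j-J-2,\qquad \sigma_j=\text{the prefix of $H$ of length }L\max\{s_j,0\}.
$$

Then $-J\le s_1<\dots<s_J$, and $|\sigma_j|+L<t_j$ whenever $s_j\ge1$. The children of $e$ are all formal labels

$$
c_j(e,H,\mathbf t)=(e;\ s_1,\dots,s_j;\ \sigma_j;\ t_j).
$$

Different pairs $(H,\mathbf t)$ may give the same label. Every child has weight $\gamma\sqrt J\,\lambda_e$. There are two kinds of children.

- If $s_j\le0$, the child is *early*. It has the same level and owners as $e$.
- If $s_j\ge1$, the child is *late*. It has level $\ell(e)+1$, and its owners are the letters in the last $L$ positions of $\sigma_j$.

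In both cases its owners form a subset of $S_e$. Writing $\mathbf 1_e$ for the unit vector of $e$, define

$$
a(e,H,\mathbf t)=\gamma\,\mathbf 1_e-\frac1{\sqrt J}\sum_{j=1}^J\mathbf 1_{c_j(e,H,\mathbf t)} .
$$

### C.3 Nodes

Nodes represent possible oracle answers. A *node* $p$ consists of a parent set $P(p)$ of nodes, an index $i(p)\in[N]$, a move, and a serial number in $[Q+1]$. A finite set $A$ of nodes is *closed* if $P(p)\subseteq A$ for all $p\in A$. We require $P(p)$ to be closed and of size at most $Q$, and the move to be legal for $(P(p),i(p))$ in the sense defined below.

A *move* is a finite set $D$ of coordinates, together with a history $H_e$ and a schedule $\mathbf t_e$ for each $e\in D$. We say that the node *lists* $H_e$ for $e$.

For a closed set $A$, the set $K(A)$ of *unlocked* coordinates is defined as follows. It contains $o$. It contains a child $(e;s_1,\dots,s_j;\sigma;t)$ exactly when some history listed for $e$ in $A$ has $\sigma$ as a prefix and has length at least $t$.

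A move is *legal for $(P,i)$* if:

1. every $e\in D$ satisfies $e\in K(P)$ and $i\in S_e$;
2. $\sum_{e\in D}\lambda_e^2\le2$;
3. each $H_e$ is obtained by appending $i$ to the empty word or to a history listed for $e$ in $P$.

These definitions proceed by recursion on $|P(p)|$, starting from the empty parent set. Every member of a closed set $A$ has a parent set smaller than $A$. Each $K(P)$ is finite, so there are finitely many nodes.

The vector of a move is $g=\sum_{e\in D}\lambda_e\,a(e,H_e,\mathbf t_e)$, and $g_p$ denotes the vector of the move of $p$. The children appearing in this sum are distinct, and $\gamma_\ell\le8^{-1/2}$. Hence $\|g\|\le\frac12+\sqrt2\le2$.

The following facts are immediate for closed $A$.

- **(F1)** If $A$ lists a history for $e$, then $e\in K(A)$. So the parent of an unlocked coordinate is unlocked.
- **(F2)** Nonempty prefixes of listed histories are listed. A node lists at most one history for $e$, and that history ends with the node's index.
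- **(F3)** For $p\in A$, the vector $g_p$ is supported on $K(A)$.

### C.4 Properties of Closed Sets

**Lemma 2.** *For every node $p$ and every closed set $A$, some move legal for $(A,i(p))$ has a vector that agrees with $g_p$ on $K(A)$.*

*Proof.* Let $i=i(p)$, and start from the move of $p$. Delete each $e\notin K(A)$ from $D$. By (F1), its term vanishes on $K(A)$.

For a remaining $e$, write $c_1,\dots,c_J$ for the children in its term. Let $j$ be the largest slot with $c_j\in K(A)$. If there is none, let $j=0$ and let $\sigma_0$ be the empty word. Let $H^*$ be a longest word that has $\sigma_j$ as a prefix and is either empty or listed for $e$ in $A$. If $j\ge1$, such a word exists and $|H^*|\ge t_j$, because $c_j$ is unlocked.

Replace the history by $H'=H^*i$ and the schedule by $(t_1,\dots,t_j,|H'|,\dots,|H'|)$. The children in slots $1,\dots,j$ do not change. Each new child in a later slot has time $|H^*|+1$, and its word has $\sigma_j$ as a prefix. By the maximality of $H^*$, it is locked. The old children in these slots are also locked. So the term is unchanged on $K(A)$, and the resulting move is legal. ∎

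**Lemma 3.** *If $A$ is closed, $e\in K(A)$ and $i\in S_e$, then $A$ contains at least $\ell(e)-1$ nodes of index $i$.*

*Proof.* We induct on the depth of the coordinate, for all closed sets at once. The claim is trivial for the root. By (F1), it passes from a coordinate to its early children.

Let $c\in K(A)$ be a late child of $e$, and let $i\in S_c$. Some prefix of the word of $c$ ends with $i$. By (F2), this prefix is listed for $e$ by a node $p\in A$ of index $i$. Legality gives $e\in K(P(p))$, so $P(p)$ contains at least $\ell(e)-1$ nodes of index $i$. Counting $p$ as well gives $\ell(e)=\ell(c)-1$ such nodes in $A$. ∎

Let $I\subseteq[N]$ have size $n$. Call a closed set $A$ *admissible for $I$* if all its indices lie in $I$ and $\sum_i(N_i(A)-k)_+\le r$, where $N_i(A)$ counts its nodes of index $i$. Then $|A|\le Q$.

Call an index $i\in[N]$ *ordinary* if $N_i(A)\le k$. At most $r$ indices are not ordinary, and together they carry at most $(k+1)r\le2kr$ nodes.

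**Lemma 4.** *If $A$ is admissible for $I$, there is a set $\Sigma\subseteq K(A)$ that contains $o$ and has the following properties.*

1. *The vector $y=\sum_{e\in\Sigma}\lambda_e\mathbf 1_e$ is orthogonal to $g_p$ for every $p\in A$.*
2. *Every ordinary $i$ satisfies $\sum_{e\in\Sigma:\,i\in S_e}\lambda_e^2\le2$.*
3. *Every $e\in\Sigma$ has level at most $k+1$. If its level is $\ell+1\ge2$, it has at least $L_\ell/(2k)$ ordinary owners in $I$.*

*Proof.* We first prove property 3 for all of $K(A)$. Suppose $p\in A$ lists a history for a coordinate of level $k+1$. By Lemma 3, $P(p)$ contains at least $k$ nodes of index $i(p)$. Order the nodes of each index by the size of their parent sets. Then $p$ is not among the first $k$ nodes of its index, so there are at most $r$ such nodes $p$.

A coordinate of level $k+1$ therefore has at most $r$ listed histories. By (F2), they have length at most $r<L_{k+1}$, so no late child of it is unlocked. This proves the bound on levels.

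An unlocked coordinate of level $\ell+1$ has the same owners as some unlocked late child of a level-$\ell$ coordinate. By (F2), these owners are the indices of $L_\ell$ distinct nodes of $A$. By (5), at least $L_\ell-2kr\ge L_\ell/2$ of these nodes have ordinary indices. They carry at least $L_\ell/(2k)$ distinct ordinary indices.

Next, fix $e\in K(A)$, with parameters $L,J,\gamma$. It has at most $L2^{J^2}$ listed histories. This follows from (5) if its level is at most $k$, and from the bound $r$ above otherwise.

Call a word $\sigma$, possibly empty, a *checkpoint* if $L$ divides $|\sigma|$ and some listed history extends $\sigma$ by at least $L$ letters. A checkpoint has at least $L$ listed extensions with lengths in $(|\sigma|,|\sigma|+L]$. These sets of extensions are disjoint for different checkpoints. Hence there are at most $2^{J^2}$ checkpoints.

Let $u(\sigma)$ count the checkpoints that have $\sigma$ as a prefix, including $\sigma$ itself. For a nonempty checkpoint $\sigma$, let $\sigma^-$ be the checkpoint obtained by deleting its last $L$ letters. Call $\sigma$ *light* if $u(\sigma)<2^{-J}u(\sigma^-)$, and *heavy* otherwise. Then:

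- At most $2^J$ heavy checkpoints share the same $\sigma^-$.
- Every word has at most $J-1$ light prefixes. Otherwise, the $J$-th one would satisfy $1\le u(\sigma)<2^{-J^2}2^{J^2}$.

Take a listed history $H$ and a schedule $\mathbf t$. The nonempty words among $\sigma_1,\dots,\sigma_J$ are distinct checkpoints, so some $\sigma_j$ is empty or heavy. *Mark* the child $c_j(e,H,\mathbf t)$ for the first such $j$. The label of $c_j$ determines $\sigma_1,\dots,\sigma_j$, and so determines whether $j$ is this first slot. Thus exactly one child in each such tuple is marked.

Let $\Sigma$ contain $o$ and, recursively, all marked children of its members. Consider $a(e,H,\mathbf t)$ with $H$ listed. If $e\notin\Sigma$, its support misses $\Sigma$. If $e\in\Sigma$, then

$$
\langle y,a(e,H,\mathbf t)\rangle=\gamma\lambda_e-J^{-1/2}\gamma\sqrt J\,\lambda_e=0 .
$$

This proves property 1.

For property 2, we count the marked children of $e$ owned by an ordinary $i$. A marked early child has $j=1$ and $-J\le s_1\le0$. So there are at most $(J+1)L$ of them.

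A marked late child has a heavy word $\sigma$ with $i$ in one of its last $L$ positions. The prefix ending at that position is listed, so by (F2) there are at most $k$ choices for it. That prefix determines $\sigma^-$, which leaves at most $2^J$ choices for $\sigma$. The numbers $s_1,\dots,s_{j-1}$ specify a subset of the light prefixes of $\sigma$, which gives at most $2^{J-1}$ choices. Now $j$ and $s_j$ are determined, and $t_j$ has at most $L$ values.

In total, $i$ owns at most $(J+1)L+k2^{2J-1}L\le k4^JL$ marked children of $e$. Their squared weights sum to at most

$$
k4^JL\cdot\gamma^2J\lambda_e^2=\lambda_e^2/2 .
$$

It owns none unless $i\in S_e$. Summing over the depths of the tree gives $1+\frac12+\frac14+\dots=2$. ∎

## D Proof of Theorem 2

### D.1 The Losses

Give each node $p$ its own unit vector $\mathbf 1_p$, orthogonal to all coordinates and to the other nodes. Put $v_p=g_p+\mathbf 1_p$. The vectors $v_p$ are linearly independent.

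Let $W$ be the finite-dimensional span of $\mathbf 1_o$ and all the $v_p$. For closed $A$, let $V_A=\operatorname{span}\{v_p:p\in A\}$, with orthogonal projection $\Pi_A$.

Linear independence gives $V_A\cap V_P=V_{A\cap P}$. So the distances to $V_P$ and to $V_{A\cap P}$ are seminorms on $V_A$ with the same kernel. Since there are finitely many closed sets, some $\kappa\ge1$ satisfies

$$
\operatorname{dist}(x,V_{A\cap P})\le\kappa\operatorname{dist}(x,V_P)\qquad\text{for all closed $A,P$ and all }x\in V_A. \tag{6}
$$

Set $\delta=\varepsilon/(32Y^3)$ and $b_0=\delta$. For $1\le s\le Q$, set

$$
b_s=\frac\delta6\Big(\frac{b_{s-1}}{10\kappa}\Big)^2\le \frac{b_{s-1}}4 .
$$

For $x\in W$, define

$$
\psi_p(x)=\langle v_p,x+\mathbf 1_o\rangle+\delta\sqrt{1+\|\Pi_{P(p)}x\|^2}+b_{|P(p)|},
\qquad 
\varphi_i(x)=\max_{p:\,i(p)=i}\psi_p(x).
$$

Each $\psi_p$ is convex, differentiable and $3$-Lipschitz, since $\sqrt5+\delta\le3$. Moreover,

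$$
\varphi_i(-\mathbf 1_o)\le3\delta\qquad\text{for every }i. \tag{7}
$$

Write $\Phi=\frac1N\sum_{i\in[N]}\varphi_i$ and $\Phi_I=\frac1n\sum_{i\in I}\varphi_i$.

**Lemma 5.** *If $A$ is admissible for $I$ and $x\in V_A$, then*

$$
\frac{\Phi(x)}\varepsilon+\frac{\Phi_I(x)}\tau\ge\frac1{2Y^3},\qquad \Phi_I(x)\ge\frac\varepsilon{2Y^3}.
$$

*Proof.* Put $z=x+\mathbf 1_o$, and take $\Sigma$ and $y$ from Lemma 4. Then $\langle y,z\rangle=1$. Define

$$
M_\ell=\sum_{e\in\Sigma:\,\ell(e)=\ell}\lambda_e(z_e)_+ .
$$

It follows that $\sum_{\ell=1}^{k+1}M_\ell\ge1$.

For an ordinary $i$, take $D=\{e\in\Sigma:i\in S_e,\ z_e>0\}$. For each $e\in D$, append $i$ to a longest listed history, or to the empty word if none is listed. Set every entry of the schedule equal to the new length.

By Lemma 4, this move is legal for $(A,i)$. All its children are locked, so $z$ vanishes on them by (F3). A node with parent set $A$ does not belong to $A$, so $z$ also vanishes on that node's own direction. Therefore

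$$
\varphi_i(x)\ge\sum_{e\in\Sigma:\,i\in S_e}\gamma_{\ell(e)}\lambda_e(z_e)_+ .
$$

For every other $i$, the empty move gives $\varphi_i(x)\ge0$.

Coordinates of level $1$ are owned by all of $[N]$. Since $r\le n/2$, at least half of $[N]$ and at least half of $I$ are ordinary. By property 3 of Lemma 4 and (4),

$$
\Phi(x)\ge\frac{\varepsilon M_1}{2Y^3},\qquad 
\Phi_I(x)\ge\frac{\gamma_1M_1}2+\sum_{\ell=1}^k\frac{L_\ell\gamma_{\ell+1}}{2kn}M_{\ell+1}
\ge\frac{\varepsilon M_1}{2Y^3}+\frac\tau{2k}\sum_{\ell=2}^{k+1}M_\ell .
$$

Both claims follow, because $k\le Y^3$ and $\tau\ge\varepsilon$. ∎

**Lemma 6.** *Let $A$ be closed with $|A|\le Q$, and let $x\in V_A$ with $\|x\|\le1$. For every node $p$ with $P(p)\not\subseteq A$, there is a node $p'$ of the same index with $\psi_{p'}(x)\ge\psi_p(x)+b_Q$.*

*Proof.* Put $P=P(p)$ and $s=|P|\ge1$. Note that $p\notin A$, because $A$ is closed. For closed $B$, write $\omega_B=\operatorname{dist}(x,V_B)\le1$. Since $\|\Pi_Bx\|^2=\|x\|^2-\omega_B^2$,

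$$
\frac{\omega_B^2}3\le\sqrt{1+\|x\|^2}-\sqrt{1+\|\Pi_Bx\|^2}\le\frac{\omega_B^2}2 .
$$

Let $B\subseteq A$ be closed. Lemma 2 gives a node $p_B$, with parent set $B$ and index $i(p)$, whose vector agrees with $g_p$ on $K(B)$. We choose its serial number so that $p_B\notin A$. Then $x$ is orthogonal to both $\mathbf 1_p$ and $\mathbf 1_{p_B}$. By (F3),

$$
\langle v_{p_B}-v_p,\,x+\mathbf 1_o\rangle=\langle g_{p_B}-g_p,\,x-\Pi_Bx\rangle\ge-4\omega_B .
$$

It follows that

$$
\psi_{p_B}(x)-\psi_p(x)\ge-5\omega_B+\frac\delta3\omega_P^2+b_{|B|}-b_s. \tag{8}
$$

If $\omega_P>b_{s-1}/(10\kappa)$, take $B=A$. Then $\omega_B=0$, and the right side of (8) is at least $2b_s-b_s=b_s$.

Otherwise, take $B=A\cap P$, which is closed and has size at most $s-1$. By (6), $5\omega_B\le b_{s-1}/2$. So the right side of (8) is at least $b_{s-1}/2-b_s\ge b_s$.

In both cases the gain is at least $b_Q$. ∎

### D.2 Arbitrary Randomized Learners

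*Proof of Theorem 2.* Let $U:W\to\mathbb R^d$ be a uniformly random linear isometry. The population is uniform on the $N$ losses

$$
X\mapsto\tfrac13\varphi_i(U^\top X),\qquad i\in[N],
$$

which are convex and $1$-Lipschitz. The chosen subgradient is the gradient of the first maximizing piece $\frac13\psi_p(U^\top X)$, in a fixed order of the nodes.

With probability at least $1-n^2/(2N)=3/4$, the $n$ sampled indices are distinct. Condition on such a sample, with index set $I$, and on the learner's random seed. Both are independent of $U$. Extend the learner's rules so that they produce a point of $B^d$ on every transcript.

Call a sequence of nodes $(p_1,\dots,p_t)$, with $0\le t\le Q$, *valid* if $P(p_s)\subseteq\{p_1,\dots,p_{s-1}\}$ for every $s$. Its set of nodes $A$ is then closed.

Fix a valid sequence. Consider the hypothetical run in which the $s$-th evaluation is answered with the value and gradient of $X\mapsto\frac13\psi_{p_s}(U^\top X)$. These functions depend on $U$ only through its restriction to $V_A$. So the same is true of the next point $X_{t+1}$ that the learner produces, whether it is a query or the output.

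Given this restriction, $U$ maps each unit vector of $W\cap V_A^\perp$ to a uniform unit vector in a subspace of dimension at least $d-Q$. Summing over an orthonormal basis gives

$$
\mathbb E\operatorname{dist}(U^\top X_{t+1},V_A)^2\le\frac{\dim W}{d-Q}.
$$

Put $\zeta=b_Q/7$. There are finitely many valid sequences. By Markov's inequality and a union bound, there is $d_0$, independent of the learner, such that for $d\ge d_0$ the following holds with probability at least $3/4$:

$$
\operatorname{dist}(U^\top X_{t+1},V_A)\le\zeta\quad\text{for every valid sequence.} \tag{9}
$$

Assume (9). We show by induction that the maximizing nodes of the real run form a valid sequence. Suppose the first $t$ of them do, and let $A$ be their set. The real run so far coincides with the corresponding hypothetical run. Hence $x=U^\top X_{t+1}$ is within $\zeta$ of $\Pi_Ax$.

Let $p$ be a node with $P(p)\not\subseteq A$. Lemma 6, applied at $\Pi_Ax$, gives a node $p'$ of the same index with

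$$
\psi_{p'}(x)\ge\psi_p(x)+b_Q-6\zeta>\psi_p(x).
$$

So $p$ is not a maximizer, which completes the induction.

Let $A$ now be the set of all nodes returned in the real run. It is closed. The sampled indices are distinct and the learner obeys its budget, so $A$ is admissible for $I$. By (9), $U^\top\hat x$ is within $\zeta$ of some $x'\in V_A$.

We compare $\hat x$ with $-U\mathbf 1_o\in B^d$. By (7) and $3\zeta\le\delta$, the excess population risk is at least $\frac13(\Phi(x')-4\delta)$, and the excess empirical risk is at least $\frac13(\Phi_I(x')-4\delta)$.

These bounds hold with probability at least $(3/4)^2>1/2$, and excess risks are always nonnegative. Lemma 5 and $\tau\ge\varepsilon$ now give

$$
\mathbb E_U\Big[\frac{\mathcal E_{\rm test}}\varepsilon+\frac{\mathcal E_{\rm train}}\tau\Big]\ge\frac16\Big(\frac1{2Y^3}-\frac{8\delta}\varepsilon\Big)=\frac1Z,
\qquad
\mathbb E_U\,\mathcal E_{\rm train}\ge\frac16\Big(\frac\varepsilon{2Y^3}-4\delta\Big)\ge\frac\varepsilon Z .
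$$

Each inequality therefore holds for some fixed $U$. ∎

## E Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For $k=1$ we have

$$
\tau=\frac1{n\varepsilon^2\sqrt{r+1}},\qquad \varepsilon^*=\frac1{\sqrt n}\Big(\frac n{r+1}\Big)^{1/6}.
$$

The upper bound is Theorem 1 at $\varepsilon=n^{-1/2}$.

For $\varepsilon=\alpha/\sqrt n$, the factor in Theorem 2 is $Z(\alpha)=1536\cdot2^{18\sqrt{1+2\log_2\alpha}}$, which is $o(\alpha)$ as $\alpha\to\infty$. Choose $\alpha\ge1$, depending only on $C$, so that $C/\alpha\le1/(2Z(\alpha))$.

If $r+1\le n/\alpha^6$, then $\alpha/\sqrt n\le\varepsilon^*$. Theorem 2(a) gives a problem on which

$$
\mathcal E_{\rm train}\ge\frac{\tau}{2Z(\alpha)}=\frac1{2Z(\alpha)\,\alpha^2\sqrt{r+1}} .
$$

Otherwise, Theorem 2(b) at $\varepsilon=n^{-1/2}$ gives a problem on which

$$
\mathcal E_{\rm train}\ge\frac1{Z(1)\sqrt n}\ge\frac1{Z(1)\,\alpha^3\sqrt{r+1}} .
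$$

In both cases the constant depends only on $C$. ∎

*Proof of Corollary 2.* The upper bounds are Theorem 1 with $r=0$, at $\varepsilon=n^{-1/2}$ for (i) and at $\varepsilon=\varepsilon^*$ for (ii).

Let $\bar Z=n^{o(1)}$ be the value of $Z$ with $R$ replaced by $n$, so that $Z\le\bar Z$. The lower bound in (ii) is Theorem 2(b) at $\varepsilon^*$.

For (i), take $\varepsilon=2C\bar Z/\sqrt n$, which is at most $\varepsilon^*$ for large $n$. A $C$-optimal learner has $\mathcal E_{\rm test}/\varepsilon\le1/(2\bar Z)$. By Theorem 2(a), on some problem

$$
\mathcal E_{\rm train}\ge\frac\tau{2\bar Z}=\frac{\varepsilon^{-2^k/(2^k-1)}}{2\bar Z\,n}=n^{-1/2+1/(2^{k+1}-2)-o(1)} .
$$

This matches the upper bound in (i). ∎
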